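# The Price of Sampling Both Data and Coordinates in Hard Thresholding

Claude

*Autonomous unpublished manuscript*

## Abstract

We study variance reduced block coordinate descent with hard thresholding after every step. The objective is an average of $n$ convex functions with restricted condition number $\kappa$, there are $k$ coordinate blocks, and the target is $s^*$-sparse. With one fresh sample per step, we determine up to constants which tunings halve the expected squared error per outer iteration on all noiseless problems. The step size must shrink by a factor of order $\chi=\min\{k,\sqrt\kappa,\sqrt n\}$, and the smallest admissible sparsity level is $\Theta(\chi^2\kappa^2s^*)$, which can be cubic in $\kappa$. The lower bound is a least squares problem whose solution is exponentially unstable in expectation. It disproves the convergence theorem of Chen and Gu (2016). We also prove that reusing each sample for $k$ consecutive steps removes the loss: for every $k$, this variant converges linearly, up to the statistical error, with sparsity $O(\kappa^2s^*)$.

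## 1 INTRODUCTION

Many high-dimensional estimators are computed by approximately solving

$$\min_\beta\ F(\beta)=\frac1n\sum_{i=1}^nf_i(\beta)\quad\text{subject to}\quad\|\beta\|_0\le s,\tag{1.1}$$

where the $f_i$ are convex and the goal is to recover a vector $\beta^*$ with $\|\beta^*\|_0\le s^*<s$. Suppose that, along sparse directions, each $f_i$ is $L$-smooth and $F$ is $\mu$-strongly convex, and let $\kappa=L/\mu$. Gradient descent with hard thresholding then converges linearly with a step size of order $1/L$ and $s=O(\kappa^2s^*)$ (Jain et al., 2014). The same holds for a variance reduced gradient computed from one component (Li et al., 2016).

Chen and Gu (2016) proposed to sample the coordinates as well. Each step of their algorithm, ASBCDHT, draws a mini-batch and one of $k$ blocks, updates that block, and keeps the $s$ largest entries of the whole vector. Their theorem allows a step size of order $1/L$ and requires $s=\Omega(k^2\kappa^2s^*)$.

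In this algorithm, entries proposed by *different samples* compete for the same $s$ places. An entry that wins a place then waits about $k$ steps before a gradient step can correct it. We ask what this competition costs.

The competition favors the noisiest sample, and its cost is governed by

$$\chi=\min\{k,\sqrt\kappa,\sqrt n\}.$$

This quantity equals one if only the data are sampled ($k=1$) or only the coordinates are sampled ($n=1$). For batch size one, our results are as follows.

- **Convergence.** ASBCDHT converges linearly, up to the statistical error, with a step size of order $1/(\chi L)$ and sparsity $O(\chi^2\kappa^2s^*)$.
- **Instability.** For $\kappa\ge4$, both orders are necessary if the expected squared error is to halve per outer iteration on all noiseless problems. In particular, Theorem 5.4 of Chen and Gu (2016) is false when $\chi$ is large.
- **A remedy.** If each sample is kept for $k$ steps, a step size of order $1/L$ and sparsity $O(\kappa^2s^*)$ suffice for every $k$. The gradient complexity is then $O((n+\kappa)\log(1/\epsilon))$.

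For larger batches, our upper and lower bounds on the step size agree up to a factor $O(1+\log k)$. To our knowledge, the remedy gives the first recovery guarantee with sparsity independent of $k$ for a method that applies global hard thresholding after every random block update.

Section 2 discusses earlier work, and Section 3 gives the two examples behind our lower bounds. Section 4 states the algorithm, Section 5 presents the theory, and Section 6 concludes. The proofs are in the appendices.

**Notation.** We write $\|x\|$ for the Euclidean norm, $|x|$ for the entrywise absolute value, and $x_S$ for $x$ with the entries outside $S$ set to zero. The operator $\mathrm{HT}(x,s)$ keeps the $s$ entries of largest magnitude, breaking ties by index. We put $\|x\|_{(s)}=\|\mathrm{HT}(x,s)\|$, which is a norm. For a real number $t$, let $t_+=\max\{t,0\}$ and $t_-=(-t)_+$. For a batch $B$, let $f_B=|B|^{-1}\sum_{i\in B}f_i$.

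## 2 RELATED WORK

Li et al. (2016) and Shen and Li (2018) combined hard thresholding with the variance reduction of Johnson and Zhang (2013). They bound the expansion of the squared error under one thresholding by $1+O(\sqrt{s^*/s})$. Paying this factor at each of $k$ block steps leads to sparsity proportional to $k^2$. We bound the total effect of many thresholdings instead.

For full gradients, Liu and Barber (2020) showed that hard thresholding needs sparsity of order $\kappa^2s^*$. Other thresholding operators, or adaptive regularization (Axiotis and Sviridenko, 2022), reduce this to $O(\kappa s^*)$. These results do not cover block updates.

Patrascu and Necoara (2014) analyzed random block methods for $\ell_0$-penalized problems. Their penalty is separable, so blocks do not compete. Several methods threshold only periodically (Shang et al., 2019; Jeong and Needell, 2023), including a block method of Wei et al. (2019). Their intermediate iterates need not be sparse. Xu and Yin (2015) used one mini-batch for a whole sweep of blocks, without a cardinality constraint. Our remedy borrows that sampling pattern.

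Two other obstacles to stochastic hard thresholding are known. De Vazelhes et al. (2022) described a conflict between zeroth-order gradient error and expansivity. Zhou and Lin (2026) showed that thresholding at every step can keep a missing coordinate out of the support. Our instability differs from both. It occurs for every $s>s^*$, with an unbiased variance reduced gradient, and while the true support is retained.

Our upper bound views many small steps as one perturbed large step, a familiar device (see, e.g., Jeong and Needell, 2023). Our lower bound uses a stochastic version of Chetaev's classical method for proving instability.

## 3 ILLUSTRATIVE EXAMPLES

The first example rules out large step sizes. The second shows that small step sizes force a large sparsity level.

**Example 3.1 (Least Squares with Repeated Features).** Take $k$ blocks of $s$ consecutive coordinates, and let $\beta^*=(1,0,\dots,0)$. Fix $\nu\le k-2$. In each of the blocks $2,\dots,\nu+2$, call the first $s-1$ coordinates a *group*. Put

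$$e=\beta_1-1,\qquad U=\frac1{\sqrt{s-1}}\sum_{l\text{ in some group}}\beta_l .$$

For a small $q>0$, let $a_i=1+q$ for a fraction $q^2$ of the indices $i$, and let $a_i=q$ for the others. With a ridge parameter $\mu_0$ of order $q^2$, define

$$f_i(\beta)=\frac L{40}\Big[(U-a_ie)^2+\mu_0\|\beta-\beta^*\|^2\Big].\tag{3.1}$$

The mechanism is informally as follows. Near $\beta^*$ the support has room for exactly one group. A rare sample proposes a large group, which thresholding accepts. Ordinary samples propose small corrections in the other groups, which thresholding rejects. Hence $U$ acquires a bias of about $\nu q^2$ times the displacement of $e$. This bias acts on $e$ with weight about $q$, while the restoring curvature has order $q^2$. The error should therefore grow once $\nu q$ is a large constant. Appendix B gives the proof. The constraints $\nu\le k$, $q^2\gtrsim1/\kappa$ and $q^2\ge1/n$ produce the three terms of $\chi$.

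**Example 3.2 (A Spurious Fixed Point).** This example is of the type used by Liu and Barber (2020). Let $u$ and $u^*$ be unit vectors with equal positive entries on disjoint supports of sizes $s$ and $s^*$. Let $\beta^*=2u^*$, and for all $i$ let

$$f_i(\beta)=\frac\mu2\|\beta-\beta^*\|^2+\frac\mu2\langle u+u^*,\beta-\beta^*\rangle^2 .$$

The Hessian has eigenvalues $\mu$ and $3\mu$, and $\nabla F(u)=-3\mu u^*$. If $3\eta\mu/\sqrt{s^*}<1/\sqrt s$, thresholding undoes every block step of size $\eta$ from $u$.

## 4 THE PROPOSED ALGORITHM

Let $\mathcal G_1,\dots,\mathcal G_k$ partition the $d$ coordinates. Option I below is ASBCDHT, and Option II is our modification. All draws are uniform and independent.

**Algorithm 1.** Stochastic block coordinate descent with hard thresholding.

Input: batch size $b$, step size $\eta$, sparsity $s$, inner length $m$, and an $s$-sparse $\tilde\beta^{(0)}$. For $\ell=1,2,\dots$:

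1. Set $\beta^{(0)}=\tilde\beta=\tilde\beta^{(\ell-1)}$, compute $\nabla F(\tilde\beta)$, and draw $z\in\{0,\dots,m-1\}$.
2. For $t=0,\dots,z-1$:
   - **Option I:** draw a $b$-element subset $B_t\subseteq\{1,\dots,n\}$.
   - **Option II:** draw such a subset if $k$ divides $t$, and otherwise set $B_t=B_{t-1}$.
   - Draw $j_t\in\{1,\dots,k\}$. With $v_t=\nabla f_{B_t}(\beta^{(t)})-\nabla f_{B_t}(\tilde\beta)+\nabla F(\tilde\beta)$, set
   $$\beta^{(t+1)}=\mathrm{HT}\big(\beta^{(t)}-\eta\,(v_t)_{\mathcal G_{j_t}},\,s\big).$$
3. Set $\tilde\beta^{(\ell)}=\beta^{(z)}$.

Only one block of $v_t$ is computed. Following Chen and Gu (2016), we charge $1/k$ for one block of one component gradient. The expected cost of an outer iteration is then $n+b(m-1)/k$ under either option.

Under Option II, $v_t$ is no longer conditionally unbiased, because $\beta^{(t)}$ depends on $B_t$. Nevertheless, this option has the better guarantee.

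## 5 MAIN THEORY AND IMPLICATIONS

### 5.1 MAIN THEORETICAL RESULTS

Throughout, $1\le s^*<s$, $\|\beta^*\|_0\le s^*$, and $\tilde s=2s+s^*\le d$. Write $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. We use the assumptions of Chen and Gu (2016).

**Assumption 5.1 (Restricted Strong Smoothness).** Each $f_i$ is convex and differentiable, and $D_{f_i}(x,y)\le\frac L2\|x-y\|^2$ whenever $\|x-y\|_0\le\tilde s$.

**Assumption 5.2 (Restricted Strong Convexity).** We have $D_F(x,y)\ge\frac\mu2\|x-y\|^2$ whenever $\|x-y\|_0\le\tilde s$.

An *instance* consists of a dimension, a partition, a target $\beta^*$, and functions satisfying both assumptions. It is *noiseless* if $\nabla F(\beta^*)=0$. Put

$$D(\beta)=D_F(\beta,\beta^*),\qquad\sigma=\|\nabla F(\beta^*)\|_{(\tilde s)},\qquad\iota=\min\{b,\,1+\log k\}.$$

We have not optimized any numerical constant.

**Theorem 5.3 (Convergence).** Suppose Assumptions 5.1 and 5.2 hold, and that

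$$\eta L\le10^{-9}\cdot\begin{cases}\min\{1,\ b/(\iota\chi)\}&\text{under Option I},\\1&\text{under Option II},\end{cases}\qquad s\ge\frac{2\cdot10^5\,s^*}{(\eta\mu)^2},\qquad m\ge\frac{200\,k}{\eta\mu}.$$

Then $\mathbb E D(\tilde\beta^{(\ell)})\le2^{-\ell}D(\tilde\beta^{(0)})+62\sigma^2/\mu$. Consequently,

$$\mathbb E\|\tilde\beta^{(\ell)}-\beta^*\|^2\le\underbrace{2^{-\ell}\kappa\,\|\tilde\beta^{(0)}-\beta^*\|^2}_{\text{optimization error}}+\underbrace{124\,\sigma^2/\mu^2}_{\text{statistical error}}.\tag{5.1}$$

**Remark 5.4.** For a given step size, the condition on $s$ does not involve $k$. Taking $n=1$ shows that randomized block coordinate descent with exact partial gradients needs only $s=O(\kappa^2s^*)$, even when every block is a single coordinate.

**Theorem 5.5 (Instability).** Under Option I, suppose that

$$\frac{10^9\,b}{\chi}\le\eta L\le2,\qquad m\ge\frac{10^{12}\,kb^2}{(\eta L)^3}.$$

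For every $s>s^*$ there is a noiseless quadratic instance, whose extreme $\tilde s$-sparse eigenvalues are exactly $\mu$ and $L$, with the following property. For every $\ell$, there are $s$-sparse initial points $\tilde\beta^{(0)}\ne\beta^*$, arbitrarily close to $\beta^*$, such that

$$\mathbb E\|\tilde\beta^{(\ell)}-\beta^*\|\ge2^\ell\,\|\tilde\beta^{(0)}-\beta^*\|.$$

In this range of step sizes, the condition on $m$ holds whenever $m\ge k/(2\eta\mu)$.

**Remark 5.6.** Let $\tau=1+2\sqrt{s^*/(s-s^*)}$. For $b=1$ and $\eta=1/(36L)$, Theorem 5.4 of Chen and Gu (2016) asserts that the expected objective gap on a noiseless instance contracts by the factor

$$144\,k\kappa\,\frac{\tau^{m-1}(\tau-1)}{\tau^m-1}+\frac23$$

per outer iteration, provided this factor is below one. The first term is at least $144k\kappa(1-1/\tau)$, so the proviso forces $s=\Omega(k^2\kappa^2s^*)$. The proviso holds for $m=\lceil500k\kappa\rceil$ and all large $s$, since the first term tends to $144k\kappa/m$ as $s\to\infty$. If $\chi\ge36\cdot10^9$, Theorem 5.5 applies to the same parameters. It shows that the expected gap can grow by a factor of at least $4^\ell/\kappa$. The assertion is therefore false.

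### 5.2 IMPLICATIONS FOR TUNING AND ESTIMATION

Fix $n,k,L,\mu$ and $s^*$. We say that a tuning $(b,\eta,s,m)$ has *rate* $\vartheta\in(0,1)$ if every noiseless instance admits a constant $C_0$ such that

$$\mathbb E\|\tilde\beta^{(\ell)}-\beta^*\|^2\le C_0\,\vartheta^\ell\,\|\tilde\beta^{(0)}-\beta^*\|^2$$

for all $\ell$ and all $s$-sparse initial points. Theorem 5.3 gives sufficient conditions for rate $1/2$. They are also necessary, up to constants and the factor $\iota$.

**Corollary 5.7.** Let $\kappa\ge4$. Under either option, a tuning with rate $1/2$ satisfies

$$\eta L<2,\qquad s\ge\frac{s^*}{9(\eta\mu)^2},\qquad m-1\ge\frac k{2\eta\mu}.$$

Under Option I it also satisfies $\eta L<10^9b/\chi$.

For $b=1$ we have $\iota=1$, which gives the last two rows of Table 1.

**Table 1.** Largest step size, smallest sparsity, and smallest cost per outer iteration for $b=1$. The last two rows refer to rate $1/2$ and $\kappa\ge4$.

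| Algorithm | Step size | Sparsity | Cost |
|---|---|---|---|
| Li et al. (2016), $k=1$ | order $1/L$ | $O(\kappa^2s^*)$ | $O(n+\kappa)$ |
| ASBCDHT, as claimed by Chen and Gu (2016) | order $1/L$ | order $k^2\kappa^2s^*$ | $O(n+\kappa/k)$ |
| ASBCDHT, this paper | $\Theta(1/(\chi L))$ | $\Theta(\chi^2\kappa^2s^*)$ | $\Theta(n+\chi\kappa)$ |
| Option II, this paper | $\Theta(1/L)$ | $\Theta(\kappa^2s^*)$ | $\Theta(n+\kappa)$ |

Shorter inner loops and larger batches cannot remove the loss in complexity.

**Corollary 5.8.** Let $\kappa\ge4$. Under Option I, every tuning with any rate $\vartheta$ satisfies

$$\frac{n+b(m-1)/k}{\log(1/\vartheta)}=\Omega\big(\kappa\min\{\chi,\,n^{1/3}\}\big).$$

In particular, if $k^3\le n\le\kappa$, the best worst-case cost of ASBCDHT per constant factor of accuracy is $\Theta(k\kappa)$. In this regime, using $k$ blocks slows the method down by a factor of order $k$.

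We finally consider the linear model $y=X\beta^*+\varepsilon$ with $N_0$ observations. Split the observations into $n$ equal parts, and let $f_i$ be half the mean squared residual on part $i$.

**Corollary 5.9.** Suppose that the columns of $X$ have norm at most $\sqrt{N_0}$, and that $\mathbb P(|\langle u,\varepsilon\rangle|>t)\le2\exp(-t^2/(2\varsigma^2))$ for all unit vectors $u$ and all $t>0$. Under the conditions of Theorem 5.3, with probability at least $1-2/d$, the statistical error in (5.1) is at most $496\,\varsigma^2\tilde s\log d/(\mu^2N_0)$.

Under Option II with $s\asymp\kappa^2s^*$, this bound does not depend on $k$. As in Li et al. (2016), each component must contain several observations. If every $\nabla^2f_i$ has rank one, taking traces on $\tilde s$ coordinates gives $\kappa\ge\tilde s$, which is incompatible with $s\ge\kappa^2s^*$.

## 6 CONCLUSIONS

When hard thresholding follows every block update, drawing a fresh sample at each step costs a factor of order $\chi$ in step size and $\chi^2$ in sparsity, among tunings with rate $1/2$. Keeping each sample for $k$ steps removes both costs.

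Our lower bounds concern worst-case expected error, and we do not claim almost sure divergence. Two gaps remain. One is the factor $\iota$ for large batches. The other is the best complexity of Option I with short inner loops when $\chi>n^{1/3}$.

## A PROOF OF THEOREM 5.3

### A.1 THE EFFECT OF MANY THRESHOLDING STEPS

The following lemma is deterministic. It charges all small updates outside the support only once, however many of them are accepted.

**Lemma A.1.** Let $s\ge2s^*$ and $\|x_0\|_0\le s$. For $0\le t<N$ and arbitrary vectors $u_t$, put

$$y_t=x_t-u_t,\qquad x_{t+1}=\mathrm{HT}(y_t,s),\qquad r_t=y_t-x_{t+1}.$$

Let $S_t=\mathrm{supp}(x_t)$ and $S^*=\mathrm{supp}(\beta^*)$. Suppose that nonnegative vectors $p_t$ and a number $\theta\ge0$ satisfy

$$|u_{t,l}|\le p_{t,l}+\theta\ \text{ for all }l,\qquad|u_{t,l}|\le p_{t,l}\ \text{ for }l\in S_0\cup S_t\cup S^*.$$

Let $P=\sum_tp_t$, $\Gamma=\|P\|+\sqrt s\,\theta$, $\Delta_0=x_0-\beta^*$, and $n_l=\#\{t:u_{t,l}\ne0\}$. Then $\|x_t-x_0\|\le5\Gamma$ for all $t\le N$, and

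$$\Big|\Big\langle\Delta_0,\sum_tr_t\Big\rangle\Big|\le9\Gamma^2+9\|\Delta_0\|^2\Big(\frac1s\sum_{l\in S^*}(1+n_l)^2\Big)^{1/2}.$$

*Proof.* Let $R=\sum_t|r_t|$ and $Z=\mathrm{supp}(R)$.

*Step 1: discarded coordinates were initially small.* Take $l\in Z\cap S_0$, and let $t$ be the first time with $r_{t,l}\ne0$. If $x_{t,l}=0$, then $|x_{0,l}|\le P_l$. Otherwise $l\in S_t\setminus S_{t+1}$ and $|x_{0,l}|\le P_l+|y_{t,l}|$.

A nonzero entry was discarded at time $t$, so $|S_{t+1}|=s\ge|S_t|$. We may therefore fix an injection $l\mapsto l'$ from $S_t\setminus S_{t+1}$ into $S_{t+1}\setminus S_t$. It satisfies

$$|y_{t,l}|\le|y_{t,l'}|=|u_{t,l'}|\le p_{t,l'}+\theta .$$

Distinct indices $l$ give distinct pairs $(t,l')$, and there are at most $s$ such indices. Since $\sum_t\|p_t\|^2\le\|P\|^2$, we obtain

$$\|(x_0)_Z\|\le2\|P\|+\sqrt s\,\theta\le2\Gamma.\tag{A.1}$$

*Step 2: the discarded mass.* For $l\in S_0\cup S^*$ we have $|x_{t+1,l}|+|r_{t,l}|=|y_{t,l}|\le|x_{t,l}|+p_{t,l}$. Summing over $t$ gives $R_l\le|x_{0,l}|+P_l$. Since $R$ vanishes outside $Z$,

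$$\|R_{S_0\cup S^*}\|\le3\Gamma.\tag{A.2}$$

*Step 3: the displacement.* On $S_0$ we have $|x_t-x_0|\le P+R$, so this part of $x_t-x_0$ has norm at most $4\Gamma$. For $l\in S_t\setminus S_0$, going back to the last time that coordinate $l$ was zero gives $|x_{t,l}|\le P_l+\theta$. This part has norm at most $\Gamma$. Hence $\|x_t-x_0\|\le5\Gamma$.

*Step 4: the inner product.* On $S_0\setminus S^*$ we have $\Delta_0=x_0$. By (A.1) and (A.2), these coordinates contribute at most $6\Gamma^2$. The coordinates in $S^*$ contribute at most $\|\Delta_0\|\|R_{S^*}\|$, which is at most $3\Gamma^2$ if $\|\Delta_0\|\le\Gamma$.

Suppose instead that $\|\Delta_0\|>\Gamma$. Then $\|x_{t+1}-\beta^*\|\le6\|\Delta_0\|$ by Step 3. If $r_{t,l}\neq0$, then $x_{t+1}$ has at least $s/2$ entries outside $S^*$ of magnitude at least $|r_{t,l}|$. Thus

$$|r_{t,l}|\le6\sqrt{2/s}\,\|\Delta_0\|\le9\|\Delta_0\|/\sqrt s .$$

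A discarded coordinate must be updated before it can be discarded again, so $r_{t,l}\ne0$ at most $1+n_l$ times. This gives $R_l\le9(1+n_l)\|\Delta_0\|/\sqrt s$ and completes the proof. ∎

### A.2 THE NOISIEST BATCH IN A WINDOW

We divide the inner loop into windows of $N=wk$ steps, where $w$ is a positive integer. For $\xi\in\mathbb R^n$, let $\bar\xi_t=b^{-1}\sum_{i\in B_t}\xi_i$, and define

$$\Lambda(w)=\sup\Big\{\mathbb E\max_{t<wk}\bar\xi_t^{\,2}:\ 0\le\xi_i\le\sqrt\kappa,\ \ \frac1n\sum_i\xi_i^2\le1\Big\}.$$

**Lemma A.2.** Under the step size condition of Theorem 5.3, some integer $w\ge1$ satisfies

$$\eta L\,\big(w+\Lambda(w)/w\big)\le10^{-7}.\tag{A.3}$$

*Proof.* Under Option II take $w=1$. A window then uses one batch, so $\Lambda(1)\le1$ by Jensen's inequality.

Under Option I it suffices to show that $w+\Lambda(w)/w\le34\max\{1,\iota\chi/b\}$. Each $\bar\xi_t$ has mean at most $1$ and variance at most $1/b$. If $\chi=k$, take $w=1$. Bounding the largest squared deviation by the sum of the squared deviations gives $\Lambda(1)\le2+2k/b$, which suffices.

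Otherwise $\chi=\min\{\sqrt\kappa,\sqrt n\}<k$, and every $\xi_i$ is at most $\chi$. Take $w=\lceil\iota\chi/b\rceil\le k$. If $\iota=b$, then $\Lambda(w)\le\chi^2\le w^2$.

If $\iota=1+\log k$, we use Hoeffding (1963, Theorem 4): the expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement. Since $\exp(x)\le1+2x$ on $[0,1]$, this gives $\mathbb E\exp(b\bar\xi_t/\chi)\le\exp(2b/\chi)$. By a union bound, the variable

$$Y=\Big(\frac b\chi\big(\max_{t<N}\bar\xi_t-2\big)-\log N\Big)_+$$

satisfies $\mathbb P(Y>x)\le\exp(-x)$ for $x\ge0$, so $\mathbb EY^2\le2$. As $N\le k^2$,

$$\sqrt{\Lambda(w)}\le2+\frac\chi b\big(2\log k+\sqrt2\big)\le4w .$$

In both cases $w+\Lambda(w)/w\le17w\le34\max\{1,\iota\chi/b\}$. ∎

### A.3 PROGRESS IN ONE WINDOW

Let $f$ be any average of the $f_i$. The function $D_f(\cdot,y)$ is nonnegative and satisfies Assumption 5.1. A step of size $1/L$ from $x$ along its $\tilde s$ largest partial derivatives therefore gives

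$$\|\nabla f(x)-\nabla f(y)\|_{(\tilde s)}^2\le2L\,D_f(x,y).\tag{A.4}$$

If $\|x-y\|_0\le\tilde s$, the right side is at most $L^2\|x-y\|^2$.

Write $D_i=D_{f_i}(\cdot,\beta^*)$ and $D_B=D_{f_B}(\cdot,\beta^*)$. The two assumptions give $D_i(x)\le\kappa D(x)$ for every $s$-sparse $x$.

Extend the inner loop indefinitely, independently of $z$. Fix a window, with $w$ as in Lemma A.2, and condition on everything before it. Relabel its iterates as $x_0,\dots,x_N$, and set

$$\Delta_t=x_t-\beta^*,\quad h=\eta w,\quad D_0=D(x_0),\quad\tilde D=D(\tilde\beta),\quad W=D_0+\tilde D+\sigma^2/\mu .$$

The gradient estimate can be written as

$$v_t=\nabla D_{B_t}(x_t)-\nabla D_{B_t}(\tilde\beta)+\nabla D(\tilde\beta)+\nabla F(\beta^*).\tag{A.5}$$

Let $T_t$ be the union of $S_0$, $S_t$, $S^*$ and the indices of the $s$ largest entries of $|v_t|$. We apply Lemma A.1 with

$$u_t=\eta(v_t)_{\mathcal G_{j_t}},\qquad p_t=\eta|v_t|_{\mathcal G_{j_t}\cap T_t},\qquad\theta=\frac\eta{\sqrt s}\max_{t<N}\|v_t\|_{(s)}.$$

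Let $\mathcal F_t$ be generated by *all* batches of the window and by $j_0,\dots,j_{t-1}$. Under either option, $v_t$ and $T_t$ are $\mathcal F_t$-measurable, and $j_t$ is uniform given $\mathcal F_t$.

**The size of $\Gamma$.** Define

$$\xi_i=\sqrt{2LD_i(x_0)}+\sqrt{2LD_i(\tilde\beta)}+\sqrt{2L\tilde D}+\sigma,\qquad Q=\sqrt{2LD_0}+2\sqrt{2L\tilde D}+\sigma .$$

Then $n^{-1}\sum_i\xi_i^2\le Q^2$, $\xi_i\le\sqrt\kappa\,Q$, and $Q^2\le24LW$. By (A.4), (A.5) and Lemma A.1,

$$\|v_t\|_{(s)}\le\bar\xi_t+5L\Gamma .$$

Let $g=(\mathbb E\Gamma^2)^{1/2}$, which is finite because the window has finitely many outcomes. Since $|T_t|\le4s$, we have $\|(v_t)_{T_t}\|\le2\|v_t\|_{(s)}$. Moreover,

$$\mathbb E[p_t\mid\mathcal F_t]=\frac\eta k|v_t|_{T_t},\qquad\mathbb E[\|p_t\|^2\mid\mathcal F_t]=\frac{\eta^2}k\|(v_t)_{T_t}\|^2 .$$

Split $P$ into the sum of these conditional means and a martingale. This gives

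$$(\mathbb E\|P\|^2)^{1/2}\le2\eta(w+\sqrt w)(Q+5Lg).$$

The definition of $\Lambda=\Lambda(w)$ gives $(\mathbb E\,s\theta^2)^{1/2}\le\eta(\sqrt\Lambda\,Q+5Lg)$. Hence

$$g\le\eta(4w+\sqrt\Lambda)Q+25hLg .$$

By (A.3), $25hL\le1/2$. Therefore

$$\mathbb E\Gamma^2\le68\,\eta^2(w^2+\Lambda)Q^2\le1632\cdot10^{-7}\,hW\le hW/5000.\tag{A.6}$$

**Descent.** Convexity gives $\langle\nabla D_B(x_t),\Delta_t\rangle\ge D_B(x_t)$. Combining this with restricted smoothness between $x_t$ and $x_0$ yields

$$\langle\nabla D_B(x_t),\Delta_0\rangle\ge D_B(x_0)-\tfrac L2\|x_t-x_0\|^2 .$$

This holds for every outcome, so the dependence between $x_t$ and $B_t$ is harmless. Each $B_t$ is marginally uniform, and (A.5) gives

$$\mathbb E\sum_t\langle\Delta_0,u_t\rangle=\frac\eta k\sum_t\mathbb E\langle\Delta_0,v_t\rangle\ge h\Big(D_0-\frac{25}2L\,\mathbb E\Gamma^2-\sigma\|\Delta_0\|\Big).$$

Each $n_l$ is at most a $\mathrm{Binomial}(wk,1/k)$ variable, so $\mathbb E(1+n_l)^2\le5w^2$. Now expand

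$$\|\Delta_N\|^2=\|\Delta_0\|^2-2\Big\langle\Delta_0,\sum_t(u_t+r_t)\Big\rangle+\|x_N-x_0\|^2 .$$

Lemma A.1 gives

$$\mathbb E\|\Delta_N\|^2\le\|\Delta_0\|^2-2hD_0+2h\sigma\|\Delta_0\|+44\,\mathbb E\Gamma^2+54w\sqrt{s^*/s}\,\|\Delta_0\|^2 .$$

Since $\|\Delta_0\|^2\le2D_0/\mu$, the condition on $s$ bounds the last term by $hD_0/4$. Also $2\sigma\|\Delta_0\|\le D_0/2+4\sigma^2/\mu$. With (A.6), we conclude that

$$\mathbb E\|\Delta_N\|^2\le\|\Delta_0\|^2-hD_0+\frac{h\tilde D}{100}+\frac{5h\sigma^2}\mu.\tag{A.7}$$

Restricted smoothness and (A.4) also give $D(x_t)\le2D_0+L\|x_t-x_0\|^2$. By (A.6), every $t\le N$ satisfies

$$\mathbb ED(x_t)\le3D_0+\frac{\tilde D+\sigma^2/\mu}{100}.\tag{A.8}$$

### A.4 COMPLETING THE PROOF

Condition on $\tilde\beta$, and cover the first $m$ inner iterates by $J=\lceil m/N\rceil$ windows. The condition on $m$ and (A.3) give $m\ge N$. Thus $JN\le2m$ and $hJ\ge\eta m/k\ge200/\mu$. Summing (A.7) and using $\|\tilde\beta-\beta^*\|^2\le2\tilde D/\mu$, we get

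$$\frac1J\sum_{j<J}\mathbb ED(\beta^{(jN)})\le\frac{\tilde D}{50}+\frac{5\sigma^2}\mu .$$

By (A.8),

$$\mathbb ED(\beta^{(z)})\le2\Big(\frac{3\tilde D}{50}+\frac{15\sigma^2}\mu+\frac{\tilde D+\sigma^2/\mu}{100}\Big)\le\frac{\tilde D}2+\frac{31\sigma^2}\mu .$$

Iterating over $\ell$ proves the first claim. The bounds $\frac\mu2\|\beta-\beta^*\|^2\le D(\beta)\le\frac L2\|\beta-\beta^*\|^2$, valid for $s$-sparse $\beta$, then give (5.1). ∎

## B PROOF OF THEOREM 5.5

The last sentence of the theorem follows from $\kappa\ge\chi^2\ge10^{18}b^2/(\eta L)^2$. For the rest we use Example 3.1.

### B.1 PARAMETERS

Let $\lambda=\eta L/20\le1/10$ and $q_0=10^{-5}\eta L/b$, so that $10^4/\chi\le q_0\le2\cdot10^{-5}$. Since $nq_0^2\ge10^8$, we can choose $q\in[q_0/2,q_0]$ with $nq^2$ an integer. Put $\nu=\lceil500/q\rceil$. Then

$$\nu+2\le k,\qquad500\le\nu q\le501,\qquad\nu bq^2\le\lambda/6.\tag{B.1}$$

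The $a_i$ have mean $\alpha=q+q^2\in[q,2q]$ and mean square $2q^2+2q^3$. Choose $\mu_0$ so that this mean square plus $\mu_0$ equals $100q^2$. Then $97q^2\le\mu_0\le100q^2$.

By the Cauchy–Schwarz inequality, the curvature of (3.1) along a unit $\tilde s$-sparse direction is at most

$$\frac L{20}\Big(\frac{\tilde s}{s-1}+a_i^2+\mu_0\Big)\le L .$$

In every direction it is at least $L\mu_0/20\ge Lq^2\ge L/\chi^2\ge\mu$. Thus both assumptions hold, and $\nabla F(\beta^*)=0$.

Coordinates other than the first and those in groups are decoupled, and they remain zero if they start at zero. We change the curvature of two of them to $\mu$ and $L$. The extreme sparse eigenvalues are then exactly $\mu$ and $L$.

### B.2 REDUCTION TO TWO VARIABLES

Consider vectors supported on the first coordinate and one group, with equal entries in that group. Call this group the *incumbent*; if $U=0$, any group may be so designated. Such a vector is described by $(e,U)$ and the name of the incumbent.

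An update of another group creates a *challenger*, with equal entries $c/\sqrt{s-1}$. As long as $|e|,|U|,|c|<1/2$, thresholding keeps the first coordinate and whichever group has the larger magnitude. Groups are intervals, so ties do not split them.

We analyze the process that always follows this rule. It is homogeneous under multiplication of $(e,U)$ by any nonzero scalar, and it has finitely many sample paths over $\ell$ outer iterations. It therefore coincides with Algorithm 1 over that horizon when started from $(e,U)=(\epsilon,0)$ with $\epsilon$ small enough.

We will prove the following claim about the cone $\mathcal C=\{(e,U):e\ne0,\ |U|\le3|e|\}$.

**Claim.** If the snapshot $(\tilde e,\tilde U)$ lies in $\mathcal C$, the next snapshot $(e,U)$ satisfies

$$\mathbb E\big[\,|e|\,\mathbf 1\{(e,U)\in\mathcal C\}\big]\ge2|\tilde e| .$$

The theorem follows from the claim by induction, starting at $(\epsilon,0)$.

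By homogeneity, take $\tilde e=-1$ and $|\tilde U|\le3$. Let $\delta=e+1$, which starts at zero. For the current batch, let $\bar a$ and $\overline{a^2}$ be the averages of $a_i$ and $a_i^2$. Put

$$\zeta=\bar a-q\ge0,\qquad\phi=\bar a\delta-\alpha .$$

Then $\mathbb E\zeta=q^2$ and $\mathbb P(\zeta>0)\le bq^2$. Differentiating (3.1) shows that a step either does nothing or has one of three types. The type is independent of the batch.

**(E)** With probability $1/k$, the first block is drawn, and

$$\delta'=\big(1-\lambda(\overline{a^2}+\mu_0)\big)\delta+\lambda\big(\bar aU+(\alpha-\bar a)\tilde U+100q^2\big).$$

**(I)** With probability $1/k$, the incumbent is drawn, and

$$U'=\big(1-\lambda(1+\mu_0)\big)U+\lambda\phi .$$

**(C)** With probability $\nu/k$, a challenger $c=\lambda(\phi-U)$ is created, and $U'$ is whichever of $U$ and $c$ has the larger magnitude.

If the challenger wins, then $|U|\le|c|$ and $\lambda\phi=c+\lambda U$. Hence

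$$\text{a winning challenger satisfies }\ c\phi\ge0\ \text{ and }\ |U|\le|c|\le2\lambda|\phi|.\tag{B.2}$$

**Lemma B.1.** Throughout the inner loop, $-2\delta_--4\le U\le2\delta_++4$.

*Proof.* The statement holds initially. The stated interval contains $0$ and $\phi$. In a step (I), $U'$ is a convex combination of $0$, $U$ and $\phi$. By (B.2), a winning challenger lies between $0$ and $\phi$. So steps (I) and (C) preserve the statement.

For a step (E), note that $\overline{a^2}+\mu_0\le2\bar a$, $|\alpha-\bar a|\le\bar a$, $100q^2\le\bar a$, and $2\lambda\bar a\le1$. If $U>4$, then $\delta\ge(U-4)/2>0$, and

$$\delta'\ge(1-2\lambda\bar a)\delta+\lambda\bar a(U-4)\ge(U-4)/2 .$$

The case $U<-4$ is symmetric, and there is nothing to prove if $|U|\le4$. ∎

### B.3 A FUNCTION THAT GROWS IN EXPECTATION

Define

$$\psi(U)=\frac\alpha2(U-q)_+-2\alpha(-U-q)_+,\qquad\Phi=\delta+\psi(U)+\frac1{500}.$$

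The function $\psi$ is nondecreasing and $2\alpha$-Lipschitz, and it vanishes on $[-q,q]$.

**Lemma B.2.** At every reachable state with $\Phi>0$, one step satisfies $\mathbb E\Phi'\ge(1+100\lambda q^2/k)\,\Phi$.

*Proof.* We bound the contribution of each type of step to $(k/\lambda)\,\mathbb E[\Phi'-\Phi]$.

*Steps (E) and (I).* Type (E) contributes exactly $100q^2(1-\delta)+\alpha U$. For type (I), put $\lambda'=\lambda(1+\mu_0)\in[\lambda,4\lambda/3]$. Then

$$\psi((1-\lambda')U)-\psi(U)\ge\begin{cases}-\frac23\alpha\lambda U,&U\ge0,\\2\alpha\lambda(|U|-q),&U<0.\end{cases}$$

The further displacement $\lambda\phi$ costs at most $2\alpha\lambda\,\mathbb E|\phi|\le2\alpha^2\lambda(1+|\delta|)$. Together, the two types contribute at least

$$100q^2(1-\delta)+\frac\alpha3|U|-2\alpha q-2\alpha^2(1+|\delta|)\ \ge\ 88q^2-108q^2\delta_++\frac\alpha3|U|.\tag{B.3}$$

*Step (C) when $\delta\ge0$.* Here $\phi\ge-\alpha$. By (B.2), a negative winner has $|U|\le|c|\le2\lambda\alpha\le q$, so it leaves $\psi$ unchanged. A nonnegative winner cannot decrease $\psi$. Thus $\psi(U')\ge\psi(U)$ in every case.

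If $c>|U|+q$, the challenger wins and $\psi$ increases by at least $\frac\alpha2(c-|U|-q)$. Since $c\ge\lambda\zeta\delta-|U|-q$, it follows that

$$\psi(U')-\psi(U)\ge\frac\alpha2\Big(\lambda\zeta\delta-2(|U|+q)\,\mathbf 1\{\zeta>0\}\Big).$$

By (B.1), type (C) contributes at least $250q^2\delta-\frac\alpha6(|U|+q)$. Adding (B.3), the total is at least

$$87q^2+142q^2\delta+\frac\alpha6|U|\ \ge\ 100q^2\Big(\delta+\frac\alpha2|U|+\frac1{500}\Big)\ \ge\ 100q^2\Phi .$$

*Step (C) when $\delta<0$.* Lemma B.1 gives $U\le4$, so $\Phi>0$ forces $|\delta|\le2\alpha+1/500\le1/400$. By (B.2), a winner satisfies $|U|\le|c|\le q+2\lambda\zeta|\delta|$. It lowers $\psi$ by at most

$$\psi(|c|)-\psi(-|c|)\le5\alpha\lambda\zeta|\delta| .$$

Type (C) therefore contributes at least $-5\alpha\nu q^2|\delta|\ge-13q^2$. Adding (B.3), the total is at least $75q^2+\frac\alpha3|U|\ge100q^2\Phi$. ∎

### B.4 PROOF OF THE CLAIM

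Let $\rho=100\lambda q^2/k\le1$. The condition on $m$ and the bound $q\ge q_0/2$ give $\rho m\ge125$. Initially, $\Phi_0\ge1/500-6\alpha\ge10^{-3}$. By Lemma B.2,

$$\mathbb E(\Phi_{t+1})_+\ge\mathbb E\big[\Phi_{t+1}\mathbf 1\{\Phi_t>0\}\big]\ge(1+\rho)\,\mathbb E(\Phi_t)_+ .$$

The index $z$ is independent of the steps. Jensen's inequality and $1+\rho\ge2^\rho$ give

$$\mathbb E(\Phi_z)_+\ge10^{-3}(1+\rho)^{(m-1)/2}\ge10^{-3}\cdot2^{62}.$$

Lemma B.1 implies $\Phi\le2\delta_++1$, so certainly $\mathbb E(\delta_z)_+\ge9$.

If $\delta_z\ge7$, then $e_z=\delta_z-1>0$ and $|U_z|\le2\delta_z+4\le3e_z$, so the new snapshot lies in $\mathcal C$. Finally,

$$\mathbb E\big[e_z\,\mathbf 1\{\delta_z\ge7\}\big]\ge\mathbb E(\delta_z)_+-7\ge2 .$$

This proves the claim and the theorem. ∎

## C PROOFS OF THE COROLLARIES

Suppose that a tuning has rate $\vartheta$. Take $\beta^*=0$ and start at the first coordinate vector. If every $f_i$ equals $\frac L2\|\beta\|^2$, each step multiplies the error by $1$ or by $1-\eta L$. Hence $\eta L<2$, and $\kappa\ge4$ gives $\eta\mu\le1/2$.

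If instead every $f_i$ equals $\frac\mu2\|\beta\|^2$, an outer iteration multiplies the mean of the first coordinate by

$$\mathbb E(1-\eta\mu/k)^z\ge(1-\eta\mu/k)^{(m-1)/2}.$$

Squaring and letting $\ell\to\infty$ gives

$$\vartheta\ge(1-\eta\mu/k)^{m-1}.\tag{C.1}$$

**Proof of Corollary 5.7.** For $\vartheta=1/2$, (C.1) and Bernoulli's inequality give $m-1\ge k/(2\eta\mu)$. Example 3.2 gives $s\ge s^*/(9\eta^2\mu^2)$. Under Option I, Theorem 5.5 then excludes $\eta L\ge10^9b/\chi$. ∎

**Proof of Corollary 5.8.** By (C.1), $\log(1/\vartheta)\le2(m-1)\eta\mu/k$. With $y=b/(\eta L)$, the ratio in the corollary is therefore at least

$$\frac{nk}{2\eta\mu m}+\frac{\kappa y}2 .$$

By Theorem 5.5, either $y>10^{-9}\chi$ or $m<10^{12}ky^2/(\eta L)$. In the first case the ratio is $\Omega(\kappa\chi)$. In the second it is $\Omega(\kappa(n/y^2+y))=\Omega(\kappa n^{1/3})$.

If $k^3\le n\le\kappa$, then $\chi=k$, and Theorem 5.3 with $b=1$ supplies the matching upper bound. ∎

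**Proof of Corollary 5.9.** We have $\nabla F(\beta^*)=-X^\top\varepsilon/N_0$. A union bound gives $\|\nabla F(\beta^*)\|_\infty\le2\varsigma\sqrt{\log d/N_0}$ with probability at least $1-2/d$. Substitute $\sigma^2\le\tilde s\,\|\nabla F(\beta^*)\|_\infty^2$ into (5.1). ∎
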